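\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\Ptime}{\textnormal{\textsf{P}}}
\newcommand{\NC}{\textnormal{\textsf{NC}}}
\newcommand{\EXP}{\textnormal{\textsf{EXPTIME}}}
\newcommand{\Run}{\textnormal{\texttt{run}}}
\newcommand{\Eval}{\textnormal{\texttt{eval}}}

\title{The cost of exact solutions for\\ Markov decision processes of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative model checkers compute approximate probabilities, and experiments suggest that making them exact costs little more. We study the worst-case cost of exactness for layered Markov decision processes (MDPs) of bounded width, such as a fixed MDP unfolded up to a deadline. We show that value iteration on six states can simulate any Turing machine, in such a way that the answer is read by comparing one optimal probability with $1/2$. As a consequence, this comparison is \Ptime-complete for acyclic MDPs of bounded pathwidth, and so is the feasibility of banded linear programs. Moreover, there is a single six-state MDP, with a payoff collected at the deadline, for which the comparison is \EXP-complete when the only input is the deadline $T$ in binary. This settles the finite-horizon reward threshold problem left open by Balaji, Kiefer, Novotn\'y, P\'erez and Shirmohammadi. We also determine the worst-case exponent of $T$. For every fixed MDP and every $\varepsilon>0$, the exact value and an optimal scheduler can be computed in $O(T^{1+\varepsilon})$ bit operations, whereas exact value iteration can be quadratic. For every $\varepsilon>0$, there is a fixed MDP for which no multitape Turing machine decides the comparison in time $O(T^{1-\varepsilon})$. This lower bound uses no complexity assumption.
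\end{abstract}

\section{Introduction}

The verification of a Markov decision process (MDP) usually ends with a comparison: the maximum probability of reaching a target, over all schedulers, is tested against a threshold. Finite-precision value iteration cannot settle the comparison when the two numbers are too close. Giro~\cite{giro} proposed to take the scheduler found by value iteration, read it as a basis of a linear program, and finish with an exact simplex solver. In his experiments the scheduler was optimal or nearly so, the exact probabilities were short, and the exact phase was cheaper than the approximate one.

We ask how much the exact phase can cost on models with very simple structure. One of Giro's case studies combines a finite protocol with a deadline. The simplest abstraction of such a model is a fixed MDP unfolded for $T$ steps. The result is acyclic, consists of $T$ identical layers of bounded size, and has bounded pathwidth. One might hope that exact answers are easy here. For Markov chains of bounded treewidth, reachability probabilities take a linear number of arithmetic operations~\cite{asadi}, and linear algebra of bounded treewidth can be done in logarithmic space~\cite{balaji-datta}. For a fixed chain, repeated squaring handles the deadline with $O(\log T)$ arithmetic operations.

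With nondeterminism the situation is different. We show that, for any Turing machine, there is an MDP with six states on which value iteration simulates the machine (Theorem~\ref{thm:simulation} and Lemma~\ref{lem:sweeps}). The optimal probabilities have a closed form in terms of the current configuration, and one of them exceeds $1/2$ exactly when the machine is in an accepting state. The number of transitions per state is a constant that depends on the machine. Every transition probability is at least $1/12$, so value iteration converges geometrically and approximation is easy.

Three lower bounds follow. First, the exact threshold problem is \Ptime-complete for acyclic MDPs of bounded pathwidth, and so is linear feasibility with bounded bandwidth and a fixed finite set of coefficients (Theorem~\ref{thm:p}). Second, there is one six-state MDP, with a payoff collected at the deadline, whose threshold problem is \EXP-complete when the deadline, in binary, is the entire input (Theorem~\ref{thm:exp}). Third, for every $\varepsilon>0$ there is a fixed, larger MDP whose threshold problem cannot be solved in time $O(T^{1-\varepsilon})$ on a multitape Turing machine (Theorem~\ref{thm:linear-lower}).

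The complexity of MDPs with a binary horizon is a question that goes back to Papadimitriou and Tsitsiklis~\cite{pt}. Balaji et al.~\cite{bknps} proved that deciding whether a given first action is optimal is \EXP-complete when the MDP is part of the input. They left open the complexity of deciding whether the optimal expected reward meets a threshold. Theorem~\ref{thm:exp} answers this question, with both the MDP and the threshold fixed.

We complement the lower bounds with an algorithm. The exact probabilities of all the states of a bounded-width MDP of size $N$ can occupy $\Theta(N^2)$ bits, so exact value iteration and exact simplex need quadratic time just to write them down. We compute an optimal scheduler and the exact initial probability of a layered MDP of bounded width in $O(N^{1+\varepsilon})$ bit operations (Theorem~\ref{thm:upper}). Hence the worst-case exponent of $T$, over all fixed MDPs, is exactly one.

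Section~\ref{sec:prelim} gives the definitions and the known results we use. Section~\ref{sec:simulation} presents the simulation, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:method} the algorithm. The last section discusses earlier work and the limits of the results.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Markov decision processes}

\begin{definition}
An MDP $M$ consists of a finite set $S$ of states and, for each $s\in S$, a finite nonempty set $\en(s)$ of \emph{transitions}. A transition is a probability distribution on $S$ with rational values. A \emph{scheduler} chooses one transition in each state. Given a rational \emph{payoff} $g\colon S\to[0,1]$, \emph{value iteration} is the sequence
\begin{equation}
\label{eq:vi}
x_0=g,\qquad x_{t+1}(s)=\max_{\mu\in\en(s)}\sum_{s'}\mu(s')\,x_t(s') .
\end{equation}
\end{definition}

A \emph{layered MDP of width $w$} has layers $S_0,\dots,S_T$ of at most $w$ states each. For $t\ge1$, all the transitions of $S_t$ lead to $S_{t-1}$. In a state $s\in S_0$ the process ends, and it reaches the target with a given probability $g(s)$. If $g$ takes only the values $0$ and $1$, the target is simply a subset of $S_0$. Pairs of consecutive layers form a path decomposition of width at most $2w-1$.

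Let $\val(s)$ be the maximum probability of reaching the target from $s$. It equals $g$ on $S_0$, and satisfies $\val(s)=\max_{\mu\in\en(s)}\sum_{s'}\mu(s')\val(s')$ elsewhere. A scheduler that always chooses a maximizer is optimal~\cite{puterman}. The \emph{threshold problem} asks whether $\val(s)\ge1/2$ for a given $s\in S_T$. The input is listed layer by layer, with states named by their position in the layer and probabilities given as quotients of binary integers.

Stacking $T$ copies of an MDP $M$ over a payoff $g$ gives a layered MDP whose values on layer $t$ are $x_t$. The \emph{deadline problem} of a fixed triple $(M,g,s_*)$ asks, given $T$ in binary, whether $x_T(s_*)\ge1/2$.

This is a special case of the usual finite-horizon reward problem. Give the transition $\mu\in\en(s)$ the reward
\begin{equation}
\label{eq:reward}
r(s,\mu)=\sum_{s'}\mu(s')g(s')-g(s).
\end{equation}
By induction on $T$, the maximum expected total reward in $T$ steps from $s$ is $x_T(s)-g(s)$.

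\subsection{Queue machines}

The machines that we simulate directly must advance all their queues at every step.

\begin{definition}
A \emph{lockstep machine} with $k$ queues has an alphabet $\{0,\dots,h-1\}$, with $h\ge2$, and a finite set of control states, some of which are \emph{flagged}. A \emph{configuration} $C=(q,w_1,\dots,w_k)$ consists of a control state and $k$ nonempty words. It is flagged if $q$ is. Its \emph{reading} is $(q,a_1,\dots,a_k)$, where $a_i$ is the first symbol of $w_i$.

The program assigns to every possible reading $j$ a control state $q_j$ and words $u_{j,1},\dots,u_{j,k}$, each of length one or two. A step from a configuration with reading $j$ changes the control state to $q_j$, deletes the first symbol of each $w_i$, and appends $u_{j,i}$ to it.
\end{definition}

Our Turing machines are deterministic, have several one-way infinite tapes, and idle after halting. They may also have flagged states. In the next lemma we allow a \emph{clock instruction}, which in one step overwrites a designated tape with the binary expansion of the number of steps performed so far.

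\begin{lemma}
\label{lem:sweeps}
For every Turing machine $H$, possibly with a clock instruction, there is a lockstep machine with one queue that has the following property. Started on a symbol-by-symbol encoding of an input $y$, of length $\ell=|y|+1$, it is flagged after
\[
T(m)=2m\ell+m(2m-1)
\]
steps if and only if $H$ is flagged after $m$ steps on $y$.
\end{lemma}

\begin{proof}
The queue holds a word with tracks for the tapes, for the head positions, and for the step count, least significant bit first. The last cell carries an end mark. The word may begin with padding cells, which are ignored. The state of $H$ is kept in the control. A \emph{sweep} passes the whole word through the control once, and each step of $H$ takes two sweeps.

The first sweep copies the word, collects the scanned symbols, and adds a blank cell at the end. The second sweep emits a padding cell when it reads the first cell. On reading each later cell, it emits the updated version of the preceding one. At that point it has seen both neighbours of the cell being updated, so it can move heads in either direction. It also increments the count, keeping the carry in the control, and copies the count if $H$ asks for it. On reading the last cell it emits two updated cells and changes the state of $H$.

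Every sweep lengthens the word by one cell, so $2m$ sweeps take $\sum_{i<2m}(\ell+i)=T(m)$ steps.
\end{proof}

\subsection{Bit complexity}

Running times count bit operations, that is, steps of a multitape Turing machine. We use two known results. The first is the time hierarchy theorem~\cite{hennie-stearns}, on a sparse set of inputs. Put $B_i=2^{2^i}$.

\begin{fact}
\label{fact:hierarchy}
For every integer $d\ge2$ there is a Turing machine that, for all large $i$, outputs a bit $\beta_i$ on input $1^i$ within $B_i^d$ steps, such that no Turing machine outputs $\beta_i$ on input $1^i$, for all large $i$, in time $O(B_i^{d-1})$.
\end{fact}

The usual diagonalization gives this form. Enumerate the machines so that each occurs infinitely often. Run a universal simulator with logarithmic overhead on the $i$-th machine and input $1^i$, stop it after $B_i^{d-1/2}$ steps, and output the opposite answer.

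The second result is fast lattice reduction in fixed dimension~\cite{eisenbrand-rote,nsv}.

\begin{fact}
\label{fact:lattice}
Fix a dimension $d$ and $\varepsilon>0$. Given a basis of a full-rank lattice $\Lambda\subseteq\mathbb Z^d$ with $b$-bit entries, one can find a nonzero vector of $\Lambda$ of length at most $\gamma_d(\det\Lambda)^{1/d}$ in $O(b^{1+\varepsilon})$ bit operations. The constant $\gamma_d$ depends only on $d$.
\end{fact}

\section{Simulating machines by value iteration}
\label{sec:simulation}

This section proves the following theorem, from which all our lower bounds follow. For one queue, the number of states is six.

\begin{theorem}
\label{thm:simulation}
For every lockstep machine with $k$ queues there are an MDP $M$ with $\binom{k+3}{2}$ states, a state $s_*$, a power of two $K$, and rational-valued functions $p_s$ on configurations, one for each state, with the following properties.
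\begin{enumerate}
\item We have $|p_s(C)|<K/2$ for all $s$ and $C$. The number $p_{s_*}(C)$ is positive if $C$ is flagged, and negative otherwise.
\item For every run $C_0,C_1,\dots$ of the machine, value iteration from the payoff $g(s)=1/2+p_s(C_0)/K$ satisfies
\begin{equation}
\label{eq:closed}
x_t(s)=\frac12+\frac{p_s(C_t)}{K^{2t+1}}\qquad\text{for all $s$ and all $t\ge0$.}
\end{equation}
\item Every transition gives every state probability at least $1/(2|S|)$.
\end{enumerate}
\end{theorem}

We store a configuration in the digits of a number $\delta$. A step has the form $\delta\mapsto K(\delta-c_j)$, where $c_j$ is the nearest to $\delta$ among finitely many candidates. A maximum of expressions linear in $\delta$ can select this candidate, because
\[
\max_j\,(2c_j\delta-c_j^2)=\delta^2-\min_j\,(\delta-c_j)^2 .
\]
The selection adds this quantity to the values of all the states. Value iteration has no subtraction with which to remove it. However, if all the values already contain the term $-\delta^2$, then after the step they contain $-(\delta-c_j)^2$. This is the same term for the next configuration, divided by $K^2$. In this way no trace of the earlier configurations accumulates.

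\subsection{Encoding configurations}

Number the control states by distinct nonzero integers $\nu(q)$, positive exactly for the flagged states. The code of a reading $j=(q,a_1,\dots,a_k)$ is
\[
\code{j}=\nu(q)h^k+\sum_{i=1}^k a_ih^{i-1}.
\]
The codes are distinct nonzero integers, positive exactly when $q$ is flagged. Set
\[
D=h^k\bigl(1+\max_q|\nu(q)|\bigr),\qquad n=\binom{k+3}{2}-1,\qquad R=100(n+1)D^2,
\]
and let $K$ be a power of two with $K>40nRD^2$. Note that $|\code j|\le D$.

For a word $w=b_0b_1\cdots b_{m-1}$, write $[w]=\sum_l b_lK^{-l}$. The \emph{encoding} of $C=(q,w_1,\dots,w_k)$ is the point $(\delta,\tau_1,\dots,\tau_k)$ given by
\[
\delta=\nu(q)h^k+\sum_{i=1}^k h^{i-1}[w_i],\qquad \tau_i=K^{-|w_i|}.
\]
We also use $\delta,\tau_1,\dots,\tau_k$ as indeterminates, and write $f(C)$ for the value of a polynomial $f$ at the encoding of $C$. For each reading $j$, define the affine polynomial
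\[
c_j=\code{j}-\frac{\nu(q_j)h^k}{K}-\sum_{i=1}^k h^{i-1}[u_{j,i}]\,\tau_i
\]
and the affine map
\[
F_j(\delta,\tau_1,\dots,\tau_k)=\bigl(K(\delta-c_j),\;K^{1-|u_{j,1}|}\tau_1,\;\dots,\;K^{1-|u_{j,k}|}\tau_k\bigr).
\]

\begin{lemma}
\label{lem:encoding}
Let $C$ have reading $j_*$. Then $F_{j_*}$ maps the encoding of $C$ to the encoding of its successor. At the encoding of $C$ we have $|\delta|\le2D$, $\sgn\delta=\sgn\code{j_*}$, and
\[
|\delta-c_{j_*}|\le\tfrac14,\qquad |\delta-c_j|\ge\tfrac34\quad\text{for all }j\ne j_* .
\]
\end{lemma}

\begin{proof}
If $w=aw'$, then $[w'u]=K([w]-a+K^{-|w|}[u])$. Multiplying this identity for the $i$-th queue by $h^{i-1}$, summing over $i$ and adding $\nu(q_{j_*})h^k$ shows that the new value of $\delta$ is $K(\delta-c_{j_*})$. The $i$-th queue grows by $|u_{j_*,i}|-1$ symbols, which gives the new value of $\tau_i$.

The symbols other than the first ones contribute
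\[
0\le\delta-\code{j_*}\le\frac{h^k-1}{K-1}\le\frac{2D}{K}<1 .
\]
This gives the claims on the size and sign of $\delta$. Since $\tau_i\le1/K$ and $\sum_i h^{i-1}[u_{j,i}]\le2D$, we have $|c_j-\code j|\le3D/K$ for every $j$. Thus $\delta-c_j$ is within $5D/K\le1/4$ of the integer $\code{j_*}-\code j$, which vanishes only for $j=j_*$.
\end{proof}

\subsection{The process}

Let $m_1=\delta,m_2,\dots,m_n$ be the monomials of degree at most two in $\delta,\tau_1,\dots,\tau_k$, \emph{other than $\delta^2$}. For $k=1$ they are $\delta,1,\tau,\tau^2,\delta\tau$. Let $V$ be their span over the rationals. The states of $M$ are $0,1,\dots,n$, and $s_*=1$. Define
\[
v_0=-R\sum_{i=1}^n m_i,\qquad v_i=Rm_i\quad(1\le i\le n),\qquad p_s=v_s-\delta^2 .
\]
We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative.

\begin{lemma}
\label{lem:simplex}
If $f\in V$ and $\|f\|\le25D^2$, then there is a rational distribution $\mu$ on the states such that $\sum_s\mu(s)v_s=f$ and $\mu(s)\ge1/(2(n+1))$ for all $s$.
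\end{lemma}

\begin{proof}
Write $f=\sum_i f_im_i$, and put
\[
\mu(0)=\frac{1-\sum_i f_i/R}{n+1},\qquad \mu(i)=\mu(0)+\frac{f_i}{R}.
\]
These numbers sum to one, and $\sum_s\mu(s)v_s=R\sum_i(\mu(i)-\mu(0))m_i=f$. Each of them differs from $1/(n+1)$ by at most $2\|f\|/R\le1/(2(n+1))$.
\end{proof}

\begin{lemma}
\label{lem:transition}
For every state $s$ and reading $j$ there is a rational distribution $\mu_{s,j}$, with all values at least $1/(2(n+1))$, satisfying the polynomial identity
\begin{equation}
\label{eq:identity}
\sum_{s'}\mu_{s,j}(s')\,p_{s'}=K^{-2}\,(p_s\circ F_j).
\end{equation}
For every $s$ and every configuration $C$, the value of this polynomial at $C$ is maximized exactly when $j$ is the reading of $C$.
\end{lemma}

\begin{proof}
The space $V$ consists of the polynomials of total degree at most two whose degree in $\delta$ is at most one. As $c_j$ does not involve $\delta$, this space is closed under composition with $F_j$. We have $\|c_j\|\le4D$, and hence $\|m_i\circ F_j\|\le5DK$ for every $i$. Therefore
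\[
e_{s,j}:=K^{-2}(v_s\circ F_j)\in V,\qquad \|e_{s,j}\|\le\frac{5nRD}{K}<\frac1{8D}.
\]
By the definition of $F_j$,
\begin{equation}
\label{eq:split}
K^{-2}(p_s\circ F_j)=e_{s,j}-(\delta-c_j)^2=\bigl(e_{s,j}+2c_j\delta-c_j^2\bigr)-\delta^2 .
\end{equation}
The last expression in parentheses lies in $V$ and has norm at most $1+8D+16D^2\le25D^2$. Let $\mu_{s,j}$ be the distribution that Lemma~\ref{lem:simplex} gives for it. Since $\mu_{s,j}$ has total mass one, identity~\eqref{eq:identity} follows.

At a configuration $C$, every $m_i$ has absolute value at most $2D$, so $|e_{s,j}(C)|<1/4$. By Lemma~\ref{lem:encoding}, the value of~\eqref{eq:split} is greater than $-1/4-1/16=-5/16$ when $j$ is the reading of $C$. For every other $j$, it is less than $1/4-9/16=-5/16$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:simulation})]
Let $\en(s)$ consist of the distributions $\mu_{s,j}$ for all readings $j$. Then property~3 holds. At a configuration, $|p_s|\le2nRD+4D^2<K/2$. Moreover $p_1=\delta(R-\delta)$ has the sign of $\delta$, because $|\delta|\le2D<R$. Together with Lemma~\ref{lem:encoding}, this proves property~1.

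Equation~\eqref{eq:closed} holds for $t=0$. If it holds for $t$, then Lemmas~\ref{lem:transition} and~\ref{lem:encoding} give
\[
x_{t+1}(s)=\frac12+\frac{1}{K^{2t+1}}\max_j\sum_{s'}\mu_{s,j}(s')\,p_{s'}(C_t)
=\frac12+\frac{p_s(C_{t+1})}{K^{2t+3}} . \qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\subsection{Explicit models}

\begin{theorem}
\label{thm:p}
The following problems are \Ptime-complete under logarithmic-space reductions.
\begin{enumerate}
\item The threshold problem for layered MDPs of width eight, with payoffs in $\{0,1\}$ and transition probabilities in a suitable fixed finite set.
\item Feasibility of systems of linear inequalities in which each inequality involves only variables among sixteen consecutive ones, and all coefficients and constants lie in a suitable fixed finite set.
\end{enumerate}
\end{theorem}

\begin{proof}
Both problems are in \Ptime, by backward induction and by linear programming respectively. Take a machine that decides a \Ptime-complete language within $m(|y|)$ steps on input $y$, where $m$ is a polynomial, and flag its accepting state. Lemma~\ref{lem:sweeps} and Theorem~\ref{thm:simulation} give a six-state MDP $M$, independent of $y$, and a payoff $g$ that depends on $y$. For $T=T(m(|y|))$, we have $x_T(s_*)>1/2$ if $y$ is accepted, and $x_T(s_*)<1/2$ otherwise.

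Each $g(s)$ lies in $(0,1)$ and is a fixed polynomial, with dyadic coefficients, in the encoding of the initial configuration. It therefore has a binary expansion $0.b_{s,1}\cdots b_{s,L}$ with $L=O(|y|)$. This expansion is computable in logarithmic space, since integer addition, subtraction and multiplication are.

We realize $g$ by layers $L,\dots,0$. Each contains the six states and two more states, \emph{win} and \emph{lose}, which move to their own copies in the next layer. In layer $L-i+1$, for $1\le i\le L$, the state $s$ tosses a fair coin. On tails it moves to its own copy. On heads it moves to \emph{win} if $b_{s,i}=1$, and to \emph{lose} otherwise. In layer $0$, the state \emph{win} has payoff $1$ and all others have payoff $0$. The value of $s$ in layer $L$ is then $g(s)$. Stacking $T$ copies of $M$ on top proves the first claim.

For the second claim, take one variable $z_s$ for each state of this layered MDP, ordered by layers. Fix the variables of layer $0$ to their payoffs, impose $z_s\ge\sum_{s'}\mu(s')z_{s'}$ for all $\mu\in\en(s)$, and require the variable of the initial state to be at most $1/2$. The values form the least solution of the first two groups of constraints. Hence the system is feasible if and only if $y$ is rejected. The claim follows because \Ptime\ is closed under complement.
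\end{proof}

\subsection{A fixed model with a deadline}

We now remove all input except the deadline. The simulated machine recovers its input from the time of day.

\begin{theorem}
\label{thm:exp}
There is a triple $(M,g,s_*)$, in which $M$ has six states, whose deadline problem is \EXP-complete under polynomial-time many-one reductions. Consequently, it is \EXP-complete to decide whether the maximum expected total reward of an MDP over a horizon given in binary is at least a given rational number.
\end{theorem}

\begin{proof}
Both problems are in \EXP. Backward induction takes $T$ rounds, on numbers whose length is polynomial in $T$ and the size of the MDP.

By padding, there is an \EXP-complete language $A\subseteq\{0,1\}^*$ that is decidable in time $O(2^n)$ on inputs of length $n$. Consider a Turing machine with a clock instruction that keeps a flag bit in its state. Started on the empty input, it repeats the following \emph{round} forever.
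\begin{enumerate}
\item Read the clock.
\item If the binary expansion of the clock has the form $1yz$ with $|z|=2|y|$, decide whether $y\in A$ and set the flag to the answer. The flag is not changed at any other time.
\item Clear the work tapes.
\end{enumerate}
A round that reads a clock of at most $3n+1$ digits lasts at most $2^n\,n^{O(1)}$ steps. For large $n$ this is less than $4^n/3$.

Let $|y|=n$ be large, and let $m_y$ be the integer with binary expansion $1y1^{2n}$. It is the last of $4^n$ consecutive clock values that all specify $y$. The round in progress at step $m_y$ and the round before it both began within this range. Therefore, after $m_y$ steps, the flag is set if and only if $y\in A$.

Apply Lemma~\ref{lem:sweeps} with the empty input, so that $\ell=1$, and then Theorem~\ref{thm:simulation}. The resulting triple $(M,g,s_*)$ does not depend on $y$, and
\[
y\in A\iff x_{T(m_y)}(s_*)\ge\tfrac12,\qquad\text{where } T(m_y)=2m_y^2+m_y .
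\]
This deadline has $O(n)$ bits and is computable in polynomial time. The finitely many short words are handled by a table.

Finally, with the rewards~\eqref{eq:reward}, the deadline problem asks whether the maximum expected total reward is at least the fixed number $1/2-g(s_*)$.
\end{proof}

\subsection{The dependence on the deadline}

The simulation of Lemma~\ref{lem:sweeps} has quadratic overhead. With more queues the overhead can be made small, which gives the following bound.

\begin{theorem}
\label{thm:linear-lower}
For every $\varepsilon>0$ there is a triple $(M,g,s_*)$ whose deadline problem is not decided by any multitape Turing machine in time $O(T^{1-\varepsilon})$.
\end{theorem}

We use queues of geometrically increasing lengths as a hierarchy of caches. H\"uhne~\cite{huehne} obtained the same overhead for ordinary queue machines. Our queues can neither pause nor shrink, so we give the simulation.

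\begin{lemma}
\label{lem:stages}
Let $H$ be a Turing machine, without a clock instruction, and let $d\ge2$. There is a lockstep machine that, from a fixed configuration, runs stages $i=1,2,\dots$ as follows. Stage $i$ simulates $B_i^d$ steps of $H$ on input $1^i$, and takes at least $B_i^d$ and at most $O(B_i^{d+1})$ steps. The flag changes only at the end of a stage, when it is set to the output of $H$, if there is one.
\end{lemma}

\begin{proof}
A queue that receives one symbol per step acts as a \emph{ring} of cells rotating past the control. Cells have several tracks, and rings that are not in use simply rotate. By marking a cell and waiting for it to return, a ring of length $a$ times an interval of exactly $a$ steps, beginning at any moment.

\emph{Setting the lengths.} Two rings of lengths $a\ge b$ can time intervals of lengths $a+b$, $a-b$ and $ab$. For the sum, use them one after the other. For the difference, start both together and take the interval between the two returns. For the product, mark one new cell of the second ring during each revolution of the first, and stop after the revolution in which its last cell is marked. This is possible because the whole second ring passes the control during each such revolution.

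During a timed interval of length $\ell$, a ring of length $\ell_0\le\ell$ can be enlarged to length $\ell$: let it rotate once, and append two symbols in each of the remaining $\ell-\ell_0$ steps. Hence, starting with a ring of length $B=B_i$, in $O(B^d)$ steps we can prepare and erase any constant number of rings of lengths
\[
B^r,\qquad 4B^r,\qquad 4B^r-2B^{r-1}\qquad(1\le r\le d).
\]
These lengths increase with $B$, so the rings of the previous stage can be reused. The length $B_{i+1}=B_i^2$ is obtained in the same way. One more ring grows by one cell per stage and times the writing of the input $1^i$.

\emph{The simulation.} Use rings $Z_0,\dots,Z_d$, where $Z_r$ has length $4B^r$ and has separate tracks for each tape of $H$. The state of $H$ is kept in the control. The procedure $\Run(r)$ assumes that, for each tape, $Z_r$ holds in cyclic order the cells at offsets $-2B^r,\dots,2B^r-1$ from the head, and that the head is marked. Positions to the left of a tape hold dummy cells. The procedure performs $B^r$ steps of $H$ on the stored cells.

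The procedure $\Run(0)$ takes constant time, as $Z_0$ has four cells. For $r\ge1$, the procedure $\Run(r)$ repeats the following $B$ times, counting the repetitions on its own ring of length $B$.
\begin{enumerate}
\item For each tape, mark in $Z_r$ the cells at offsets $-2B^{r-1},\dots,2B^{r-1}-1$ from the current head. These cells are stored in $Z_r$, because the head has moved by at most $B^r$ and $2B^{r-1}\le B^r$. The first of them passes the control $4B^r-2B^{r-1}$ steps after the head does, so two timers locate them.
\item Copy the marked cells to $Z_{r-1}$, call $\Run(r-1)$, copy the cells back, and remove the marks of step~1.
\end{enumerate}
The length of $Z_{r-1}$ divides that of $Z_r$, so a given cell of $Z_r$ always passes the control together with the same cell of $Z_{r-1}$. On the marked cells of a tape, this correspondence is a bijection that preserves cyclic order. Each copy therefore takes one revolution of $Z_r$.

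The recursion has constant depth and is managed by the control. Its running time satisfies $t_r\le B\,(t_{r-1}+O(B^r))$, and hence $t_d=O(B^{d+1})$. Clearly $t_d\ge B^d$. A stage prepares the rings, writes the input on $Z_d$, calls $\Run(d)$ and updates the flag.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:linear-lower})]
Choose $d\ge2$ with $2/(d+1)\le\varepsilon$. Apply Lemma~\ref{lem:stages} to the machine of Fact~\ref{fact:hierarchy}, and then apply Theorem~\ref{thm:simulation}.

For a suitable integer $c$, stage $i$ has ended by time $T_i=cB_i^{d+1}$. Stage $i+1$ takes at least $B_i^{2d}$ steps, which exceeds $T_i$ for large $i$. Thus, for large $i$, we have $x_{T_i}(s_*)\ge1/2$ if and only if $\beta_i=1$. An algorithm for the deadline problem with running time $O(T^{1-\varepsilon})$ would compute $\beta_i$ in time $O(B_i^{d-1})$, since $(d+1)(1-\varepsilon)\le d-1$. This contradicts Fact~\ref{fact:hierarchy}.
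\end{proof}

\section{A method for exact solutions in almost linear time}
\label{sec:method}

In~\eqref{eq:closed}, the difference $x_t(s_*)-1/2$ is nonzero and exponentially small in $t$. The reduced denominator of $x_t(s_*)$ therefore has $\Omega(t)$ bits, and a method that writes down all the values needs $\Omega(T^2)$ time. We now avoid writing most of them.

\begin{theorem}
\label{thm:upper}
Fix $w$ and $\varepsilon>0$. Given a layered MDP of width $w$, described in $N$ bits, one can compute an optimal scheduler and the exact values of the top layer, as quotients of integers, in $O(N^{1+\varepsilon})$ bit operations. In particular, for every fixed MDP and payoff, this takes $O(T^{1+\varepsilon})$ bit operations for the deadline $T$.
\end{theorem}

The decisions in a short run of layers depend only on the signs of linear forms with small coefficients. So the incoming values can be replaced by short integers that give the same signs. Rounding does not achieve this, because of ties and near ties. The construction of Frank and Tardos~\cite{frank-tardos} does. We repeat it in order to check its running time.

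\begin{lemma}
\label{lem:compress}
Fix $d$ and $\varepsilon>0$. Given $z\in\mathbb Z^d$ with $b$-bit entries and an integer $L\ge1$, one can compute, in $O((b+L)^{1+\varepsilon})$ bit operations, a vector $\tilde z\in\mathbb Z^d$ with $O(L)$-bit entries such that
\[
\sgn(c\cdot\tilde z)=\sgn(c\cdot z)\qquad\text{for all $c\in\mathbb Z^d$ with $\|c\|_1\le2^L$.}
\]
\end{lemma}

\begin{proof}
We use recursion on the number of nonzero entries of $z$. If $z=0$, return $0$. Otherwise put $a=\|z\|_\infty$, and choose a power of two $\theta=2^{-O(L)}\le1$ with $\gamma_{d+1}\theta^{1/(d+1)}\le2^{-L-1}$. The lattice
\[
\{(qz/a-u,\;q\theta):q\in\mathbb Z,\ u\in\mathbb Z^d\}
\]
has determinant $\theta$. After scaling by $a/\theta$, it has an integer basis with $O(b+L)$-bit entries. Fact~\ref{fact:lattice} thus gives a nonzero vector of the unscaled lattice of length at most $2^{-L-1}$. Its coefficient $q$ is nonzero, as otherwise its length would be at least one. Changing sign if necessary, we obtain
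\[
1\le q\le1/\theta,\qquad \|qz/a-u\|_\infty\le2^{-L-1}.
\]
In particular, $u$ has $O(L)$-bit entries.

Put $z'=qz-au$, so that $\|z'\|_\infty\le2^{-L-1}a$. If $z_i\in\{0,a,-a\}$, then $qz_i/a$ is an integer and must equal $u_i$. Hence $z'$ has strictly smaller support than $z$. Compute $\tilde z'$ for $z'$ recursively, and return
\[
\tilde z=\bigl(2^L\|\tilde z'\|_\infty+1\bigr)\,u+\tilde z' .
\]

Let $\|c\|_1\le2^L$. We have $q\,(c\cdot z)=a\,(c\cdot u)+c\cdot z'$ and $|c\cdot z'|\le a/2$. If the integer $c\cdot u$ is nonzero, it determines the signs of both $c\cdot z$ and $c\cdot\tilde z$. If it is zero, these signs are those of $c\cdot z'$ and $c\cdot\tilde z'$, which agree by induction. The recursion has depth at most $d$, which gives the bounds on size and time.
\end{proof}

We write backward induction as a program on $d=2w+2$ registers. There are $w$ registers for the previous layer, $w$ for the current layer, one scratch register, and one for the constant $1$. An integer vector $z$ represents their contents up to a common positive factor. There are two kinds of instruction:
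\begin{itemize}
\item a \emph{linear} instruction $z\leftarrow Az$, where $A$ is an integer matrix;
\item a \emph{comparison} $z_i\leftarrow\max(z_i,z_j)$, which applies one of two $0/1$ matrices according to whether $z_j>z_i$.
\end{itemize}
For each transition, a linear instruction puts its expected value in the scratch register. It clears denominators by multiplying the common factor by their product. A comparison then updates the running maximum for the state, which starts at zero. At the end of a layer, a linear instruction moves the current values into the registers for the previous layer and resets the running maxima.

The \emph{weight} of an instruction is the least integer $l\ge1$ such that all its matrices have absolute row sums at most $2^l$. The weight of a sequence is the sum of the weights of its instructions. For fixed $w$, the whole program has weight $O(N)$ and the initial vector has $O(N)$ bits. Both can be built in $O(N^{1+\varepsilon})$ bit operations.

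\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A sequence $I$ of instructions, of weight $L$, and an integer vector $z$}
\Output{The product of the matrices applied when $I$ is run on $z$; the outcomes of the comparisons are printed in order}
\BlankLine
\lIf{$I$ is empty}{\Return the identity matrix}
$\tilde z\leftarrow$ the vector given by Lemma~\ref{lem:compress} for $z$ and $L+1$\;
split $I$ as $I_1,\iota,I_2$, where $\iota$ is one instruction and $I_1,I_2$ have weight at most $L/2$\;
$A_1\leftarrow\Eval(I_1,\tilde z)$\;
run $\iota$ on $A_1\tilde z$, print its outcome if it is a comparison, and let $A$ be the matrix applied\;
$A_2\leftarrow\Eval(I_2,AA_1\tilde z)$\;
\Return $A_2AA_1$\;
\caption{\label{alg:eval}The procedure $\Eval(I,z)$}
\end{algorithm}

\begin{proof}[Proof (of Theorem~\ref{thm:upper})]
Consider a sequence $I$ of weight $L$. Whatever the outcomes of its comparisons, the product of the matrices of any prefix has absolute row sums at most $2^L$. Each comparison therefore tests the sign of $c\cdot z$, where the integer vector $c$ depends only on the earlier outcomes and $\|c\|_1\le2^{L+1}$. By induction along $I$, the runs on $z$ and on $\tilde z$ have the same outcomes and apply the same matrices. Correctness of Algorithm~\ref{alg:eval} follows by induction on the length of $I$.

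In a call of weight $L$, the vector $\tilde z$, all the matrices, and the vectors passed to the two recursive calls have $O(L)$ bits. Charge the cost of line~2 to the parent call. At the root, that line costs $O(N^{1+\varepsilon})$. With fast integer multiplication, the remaining cost satisfies
\[
\mathrm{cost}(L)\le2\,\mathrm{cost}(L/2)+O(L^{1+\varepsilon}),
\]
and so $\mathrm{cost}(L)=O(L^{1+\varepsilon})$. The recursion needs only a stack and sequential scans of $I$, so it can be carried out on tapes.

Apply the returned matrix to the original initial vector. Dividing the registers of the top layer by the constant register gives their exact values. In each state, choose the last transition that strictly increased the running maximum, or any transition if none did. This scheduler is optimal.
\end{proof}

\section{Discussion and further work}

\noindent\textbf{Finding a scheduler versus checking it.} In a layered MDP, the values of a given scheduler are iterated matrix products. They can be computed, and checked for optimality, in \NC. By Theorem~\ref{thm:p}, unless $\NC=\Ptime$, no \NC\ algorithm can always supply an optimal scheduler for the check in~\cite{giro}, even at bounded width. The difficulty does not come from slow convergence. By~\eqref{eq:closed}, the values $x_t$ are within $K^{-2t}$ of $1/2$. For the MDP of Theorem~\ref{thm:exp}, an approximation of $x_T$ within $2^{-b}$ is thus available in time polynomial in $b$ and $\log T$. The exact comparison admits no polynomial-time algorithm, since $\Ptime\ne\EXP$.

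\vspace{0.2cm}\noindent\textbf{Earlier lower bounds.} Storing a tape in the digits of a number, and updating it by a piecewise affine map, is a classical technique; see, for instance,~\cite{kcg}. Reading leading digits while writing to later ones also underlies the \Ptime-completeness results of Karloff and Ruzzo~\cite{karloff-ruzzo}. Allender, Krebs and McKenzie~\cite{akm} proved that evaluating bounded-width circuits over $(\min,+)$ is \Ptime-complete. Theirs is the closest precursor of Theorem~\ref{thm:p}, which requires the answer to be read from one comparison with a fixed threshold.

Balaji et al.~\cite{bknps} remove subtraction from programs over $\{\max,+,-\}$ by adding a common offset to the variables. The offset cancels when two actions are compared, but it depends on the whole computation, and this is an obstacle for a threshold. The new ingredient in Theorem~\ref{thm:simulation} is an offset, $-\delta^2$, that depends only on the current configuration. It rests on the familiar lifting of nearest-neighbour search to a parabola. A similar telescoping appears in Yarotsky's approximation of the square by sawtooth functions~\cite{yarotsky}.

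\vspace{0.2cm}\noindent\textbf{Earlier algorithms.} Algorithm~\ref{alg:eval} follows the recursive scheme of fast continued-fraction algorithms~\cite{schoenhage}, with truncation replaced by the preprocessing of~\cite{frank-tardos}. Bell and Schleimer~\cite{bell-schleimer} adapted that scheme to computations in mapping class groups. The algorithms for small treewidth in~\cite{asadi} count arithmetic operations, and for MDPs their running time is multiplied by the number of rounds of policy iteration. Theorem~\ref{thm:upper} counts bit operations and has no such factor, but it applies only to layered MDPs.

\vspace{0.2cm}\noindent\textbf{Further work.} Theorems~\ref{thm:exp} and~\ref{thm:linear-lower} concern a payoff collected at the deadline, or the equivalent total reward. They do not cover the probability of reaching a set of states of $M$ \emph{within} $T$ steps. That probability is monotone in $T$, so its threshold problem is trivial when both $M$ and the threshold are fixed.

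Our hard MDPs have many transitions per state, and we do not know whether fewer than six states suffice in Theorem~\ref{thm:exp}. In Theorem~\ref{thm:linear-lower} the MDP depends on $\varepsilon$, and the exponent refers to multitape Turing machines. We do not know whether Theorem~\ref{thm:upper} extends to all MDPs of bounded treewidth, cycles included. We have not implemented Algorithm~\ref{alg:eval}.

\end{document}
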